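# SOFTMAX OR LOCALIZATION: THE DOMINANT EIGENVECTORS OF POSITIVE MESSAGE-PASSING HEADS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Localized multi-channel graph convolutions use several edge relations, or heads, and rely on each head to amplify its own signal, its dominant eigenvector. All softmax heads amplify the constant signal, which has motivated unnormalized edge weights. We study what such weights can achieve when they are positive and computed from a bounded neighborhood. On graphs of degree at most Δ, where Δ ≥ 3, there are only two possibilities. Either the head is a softmax head up to a local rescaling of the nodes on all large connected graphs, or its dominant eigenvector decays exponentially away from two nodes on some arbitrarily large trees. Our main theorem shows that localization is typical for symmetric heads on nearest-neighbor grids of dimension at least two. With independent, identically distributed features, such a head is either a rescaled softmax, or with high probability its dominant eigenvector has almost all of its mass on $n^{o(1)}$ of the $n$ nodes. We assume no monotonicity, no reflection symmetry and no minimal strength of the noise. The proof also gives a sharp dichotomy for the density of eigenvalues at the top of the spectrum.

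## 1 INTRODUCTION

A message-passing layer multiplies the node features by a sparse matrix of edge weights. Repeating this multiplication amplifies the dominant eigenvector of the matrix in every channel, which leads to over-smoothing (Oono & Suzuki, 2020) and rank collapse (Roth & Liebig, 2023). Softmax attention also over-smooths (Wu et al., 2023).

The paper *Multi-Channel Graph Convolutions* (Anonymous) proposes a remedy. It writes the exact convolution as $\sum_i u_iu_i^TXW_i$, with one term for each Fourier basis vector, and replaces it by $\sum_m A^{(m)}XW^{(m)}$ with sparse heads $A^{(m)}$. Its Definition 3.2 requires the dominant eigenvectors of the heads to be linearly independent. This excludes softmax, so its MC-GIN model obtains unnormalized weights from a neural network. Roth et al. (2024) and Roth & Liebig (2025) develop related models.

The guarantees for these models concern injectivity and linear independence after one layer. They leave the premise of the design open: which signals can a head amplify? On a known graph, weights can be tuned to any positive signal. An inductive model must instead compute each weight from a small neighborhood, while the dominant eigenvector depends on the whole graph.

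We answer this question for positive weights. Our results are the following:

- On graphs of bounded degree, a positive head that does not localize on trees is a rescaled softmax on all large connected graphs. Its dominant eigenvector is then computed exactly by a fixed number of message-passing steps (Section 3).
- On nearest-neighbor grids of dimension $d\ge2$ with i.i.d. features, every symmetric positive head that is not a rescaled softmax localizes on $\exp(O((\log n)^{1/d}))$ nodes with high probability (Section 4).
- In the same setting, the expected fraction of eigenvalues within $\varepsilon$ of the spectral edge is either of order $\varepsilon^{d/2}$ or at most $\exp(-c\log^d(1/\varepsilon))$. The second rate is attained (Sections 4 and 5).

## 2 PRELIMINARIES

Node features lie in a compact metric space $\mathcal X$, such as a finite set or a cube. The *$r$-view* $c_i$ of node $i$ is the tree of non-backtracking walks of length at most $r$ from $i$, labeled with features. The state of $i$ after $r$ message-passing layers is a function of this view. Constants $c,C>0$ may depend on the head, the degree bound or dimension, and the feature distribution.

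### 2.1 Positive Heads

**Definition 2.1.** (Positive head) A positive head of range $r\ge1$ assigns to a graph the matrix $A$ with $A_{ij}=f(c_i,c_j)>0$ on edges, $A_{ii}=f_0(c_i)\ge0$, and zeros elsewhere. The functions $f$ and $f_0$ are continuous in the features.

This includes sum and mean aggregation, GCN, softmax attention, sigmoid gates, and MC-GIN heads with positive outputs, in any layer of a network. For bounded degrees, the edge weights lie between two positive constants. On a connected graph, the *dominant eigenvector* $u$ is the positive right Perron vector with $\|u\|_2=1$.

### 2.2 Normalized Heads

**Definition 2.2.** (Normalized head) A head is normalized on a class of graphs if there are a constant $\lambda>0$ and a *gate* $h$ with $Ah=\lambda h$ for all graphs in the class and all features. Here $h_i$ is a fixed function of a bounded neighborhood of $i$, with values between two positive constants.

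Equivalently,
$$A=\lambda\,\mathrm{diag}(h)\,P\,\mathrm{diag}(h)^{-1},$$
where row $i$ of $P$ is the softmax of the local scores $\log(A_{ij}h_j)$. We also call such a head a *rescaled softmax*. Its dominant eigenvector is proportional to $h$, so all its entries have order $n^{-1/2}$.

### 2.3 Localization

Dominant eigenvectors are known to localize around hubs (Martin et al., 2014) and under suitable independent potentials or edge weights (Biskup & König, 2016; Lee & Nam, 2023). On grids, the mechanism is due to Lifshitz (1964): the extreme eigenvalues come from rare favorable regions.

For a learned head, one feature can raise some weights and lower others, and the favorable regions are unknown. The closest earlier result is by Klopp & Nakamura (2010). They characterize when the spectral edge has a Lifshitz tail for continuum Schrödinger operators built from finitely many reflection-symmetric single-site potentials. We know of no earlier classification for arbitrary finite-range dependence on the random variables.

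We adapt three ideas from other settings. Minimality under finite changes comes from Aubry–Mather theory. The use of an irreducible dispersion relation to obtain finite support follows Kuchment & Vainberg (2006). The induction over scales with local changes of the randomness follows Fröhlich & Spencer (1983) and Bourgain & Kenig (2005).

## 3 HEADS ON GRAPHS OF BOUNDED DEGREE

We first allow all graphs of bounded degree and do not assume that $A$ is symmetric.

**Theorem 3.1.** *(Softmax or localization) Fix $\Delta\ge3$ and a positive head of range $r$ on graphs of degree at most $\Delta$. Exactly one of the following holds.*

1. *The head is normalized on all connected graphs with sufficiently many nodes, with a gate that depends only on the $(2r+1)$-view.*
2. *There are arbitrarily large trees with features, each with two marked nodes, such that for every $k$ the nodes farther than $k$ from both marked nodes satisfy $\sum u_i^2\le Ce^{-ck}$.*

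*Proof.* The alternatives exclude each other, since the first makes all entries of $u$ comparable.

**Cutting trees.** The *type* of an edge in a tree consists of its two sides, each truncated at depth $r$ from its endpoint. Exchanging corresponding sides of two edges of equal type changes no weight and no type.

Fix a feature $a$. On the infinite path with constant feature $a$, let $w$ be the edge weight and $w_0$ the diagonal weight. Call an edge a *cut* if it has the type of an edge of this path. A *cap* is one side of a cut, and a *piece* is the part of a tree between two cuts. Caps and pieces can be concatenated freely and keep their weights.

Let $\lambda_*$ be the supremum of the spectral radii of the principal submatrices of caps. Every cap extends to a larger one. Hence each cap, and each subtree of a cap, has spectral radius strictly below $\lambda_*$.

The *state* of a vector at a cut is its pair of values at the left and right endpoint. For $\lambda$ near $\lambda_*$, we can eliminate the side branches of a piece $P$ from its equations $Au=\lambda u$. What remains is a three-term recurrence. The left state therefore determines all values in $P$, and it determines the right state through an invertible matrix $M_P(\lambda)$ that is continuous in $\lambda$. Write $M_P=M_P(\lambda_*)$ and $\mathbf 1=(1,1)^T$. The mirrored piece satisfies $M_{\bar P}=JM_P^{-1}J$, where $J$ swaps the coordinates.

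**Case 1: $M_P^k\mathbf 1$ grows exponentially for some piece $P$.** Choose $\rho>1$ below the growth rate and different from the moduli of the eigenvalues of $M_P$. Split $\mathbf 1$ into its spectral components inside and outside the circle of radius $\rho$. The outer component is nonzero, and the splitting is continuous in $\lambda$. Uniformly for $\lambda$ near $\lambda_*$, we obtain
$$\|M_P(\lambda)^k\mathbf 1\|\le C\rho^{k-t}\|M_P(\lambda)^t\mathbf 1\|\qquad(0\le k\le t).\tag{1}$$

Fix a cap $K$ with spectral radius close to $\lambda_*$, and form the tree $\bar K\bar P^tP^tK$. Its matrix is diagonally similar to the symmetric matrix with entries $\sqrt{A_{ij}A_{ji}}$. For the unit Perron vector $v$ of that matrix, one of the $2t+1$ joining cuts has $2wv_iv_j\le w/t$. Deleting this cut leaves two caps, so the tree has spectral radius at most $\lambda_*+w/t$. Its spectral radius is also at least that of $K$, so (1) applies for large $t$.

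By mirror symmetry, the state of $u$ at the central cut is a multiple of $\mathbf 1$. Thus (1) gives alternative 2, with one marked node in each cap.

**Case 2: no piece has this property.** One node of the constant path has the matrix
$$M_0=\begin{pmatrix}0&1\\-1&\beta\end{pmatrix},\qquad \beta=\frac{\lambda_*-w_0}{w}.$$
Caps contain arbitrarily long constant paths, so $\beta\ge2$. The value $\beta>2$ would give Case 1. Hence $M_0=I+Z$, where $Z$ has image and kernel $\mathbb R\mathbf 1$.

Suppose $M_P\mathbf 1\notin\mathbb R\mathbf 1$. Then $\operatorname{tr}(M_PZ)\ne0$, so $M_PM_0^k$ has unbounded trace and fixed determinant. As $\mathbf 1$ is not one of its eigenvectors, a large $k$ gives Case 1. Therefore $M_P\mathbf 1=\chi\mathbf 1$, and considering $\bar P$ shows $|\chi|=1$.

The equations of a cap at $\lambda_*$ have a unique solution with value one at the adjacent outside node, and it is positive by the Neumann series. Apply this to a cap followed by $k$ path nodes and then $P$. As $k\to\infty$, the direction of the left state of $P$ tends to $\mathbf 1$. So the solution in $P$ with left state $\mathbf 1$ is nonnegative. It is positive because a zero would spread to all neighbors. We conclude that
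$$M_P\mathbf 1=\mathbf 1\quad\text{for every piece }P.\tag{2}$$

Next, form a piece from three long constant paths that meet at one node, with an arbitrary cap $K$ attached to the third. By (2), the solution with left state $\mathbf 1$ is independent of $K$ on the first two paths. The equation at the junction then makes it independent of $K$ on the third. All caps therefore have the same state at their cut, up to scale. Adding one path node to a cap shows that this state is an eigenvector of $M_0$, so it is $\mathbf 1$. Consequently, every tree with a cut has a positive eigenvector $v$ with eigenvalue $\lambda_*$ and state $\mathbf 1$ at every cut.

We show that $v$ is local. Let $e$ be an edge that is not a cut and whose sides both have height at least $r$. For each truncated side, fix an extension containing a cut by attaching a long path at depth $r$. One side of $e$ contains a cut, and the recurrence from that cut determines $v$ on $e$. We may thus replace the other side by its fixed extension without changing these two values. That side now contains a cut, so we may replace the first side too. The values on $e$ depend only on its type.

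If a side of $e$ has height below $r$, eliminating that side shows that the ratio of the two values depends only on the type.

Now take a path of length $2r+1$ from a node $i$. The values on its middle edge and the ratios along the path determine $v_i$. Hence $v_i$ is a function $h$ of the $(2r+1)$-view. This function is bounded above and below, because each view occurs at bounded distance from a cut and neighboring values have bounded ratios.

In a large connected graph, every $(2r+2)$-view has full depth. It therefore also occurs in a tree with a cut. The equation $(Ah)_i=\lambda_*h_i$ transfers from that tree to the graph. □

The theorem gives a design rule. Any positive local signal that is bounded above and below is the dominant eigenvector of a softmax head rescaled by that signal. Heads with linearly independent dominant eigenvectors can thus be obtained from different gates. Every other positive head localizes on some inputs.

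## 4 HEADS ON GRIDS WITH RANDOM FEATURES

The trees in Theorem 3.1 are chosen against the head. We now fix the graph and draw the features at random.

Let $|z|$ be the maximum norm on $\mathbb Z^d$ and $B_r=\{z:|z|\le r\}$. A *symmetric grid head* assigns to each $\omega\in\mathcal X^{\mathbb Z^d}$ a symmetric matrix $A_\omega$ that is positive on nearest-neighbor edges, nonnegative on the diagonal, and zero elsewhere. The assignment commutes with translations, and row $x$ is a continuous function of the features in $x+B_r$. Definition 2.1 with symmetric $f$ is a special case. The same rule defines a matrix on the torus $(\mathbb Z/N\mathbb Z)^d$ with $n=N^d$ nodes, for large $N$. In this section,
$$\lambda_*=\sup_\omega\|A_\omega\|,\qquad H_\omega=\lambda_*I-A_\omega\succeq0 .$$

**Theorem 4.1.** *(Softmax or typical localization) Consider a symmetric grid head in dimension $d\ge2$. Let the features be i.i.d. from a distribution with support $\mathcal X$. Exactly one of the following holds.*

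1. *The head is normalized on $\mathbb Z^d$, and hence on all large tori. Its gate at $x$ depends only on the features in $x+B_r$.*
2. *With probability tending to one as $n\to\infty$, there is a set $S$ of nodes of the torus with*
$$|S|\le\exp\big(C(\log n)^{1/d}\big),\qquad \sum_{x\notin S}u(x)^2\le\exp\big(-c(\log n)^{1/d}\big).$$

*For small $\varepsilon$ and $N\ge N(\varepsilon)$, the expected fraction of eigenvalues above $\lambda_*-\varepsilon$ is $\Theta(\varepsilon^{d/2})$ in the first case and at most $\exp(-c\log^d(1/\varepsilon))$ in the second.*

The proof occupies the rest of this section and uses three standard tools.

*Harnack inequality.* If $v\ge0$ and $(A_\omega v)(x)\le\lambda_*v(x)$, then $v(y)\le Cv(x)$ for every neighbor $y$.

*Ground-state identity.* If $\psi>0$ and $A_\omega\psi=\lambda\psi$, then for finitely supported $f$,
$$\langle\psi f,(\lambda-A_\omega)\psi f\rangle=\sum_{\{x,y\}}A_\omega(x,y)\psi(x)\psi(y)\,(f(x)-f(y))^2.\tag{3}$$

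*Cube inequality.* Let $\lambda(\Lambda)$ be the largest eigenvalue of the restriction of $A_\omega$ to $\Lambda$. Let $W_\ell(x)$ be its maximum over cubes of side $\ell$ that contain $x$. If $v$ is supported in $\Lambda$, which may be a cube or a torus of side at least $2\ell$, then
$$\langle v,A_\omega v\rangle\le\sum_x\big(\min\{W_\ell(x),\lambda(\Lambda)\}+C\ell^{-2}\big)v(x)^2.\tag{4}$$
To see this, take a product $\chi$ of sine bumps on a cube of side $\ell$, with $\|\chi\|=1$ and $\|\nabla\chi\|^2\le C\ell^{-2}$. The sum of $\langle\chi_zv,A_\omega\chi_zv\rangle$ over all translates $\chi_z$ differs from $\langle v,A_\omega v\rangle$ by at most $C\ell^{-2}\|v\|^2$. Bounding each term by the largest eigenvalue on its support gives (4).

The central notion describes a solution that no finite change of the features and the signal can improve.

**Definition 4.2.** (Optimal pair) A pair $(\omega,\psi)$ is optimal if $\psi>0$, $H_\omega\psi=0$, and
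$$\mathcal E:=\langle\varphi,H_\omega\varphi\rangle+\langle\psi+\varphi,(H_{\omega'}-H_\omega)(\psi+\varphi)\rangle\ge0\tag{5}$$
for every finitely supported $\varphi$ and every $\omega'$ that differs from $\omega$ at finitely many nodes.

Formally, $\mathcal E$ is the change in $\langle\psi,H_\omega\psi\rangle$. Optimality is preserved by translations, positive scaling, and pointwise limits with $\psi\neq0$.

### 4.1 Rigidity

**Proposition 4.3.** *(Rigidity) If every $\omega$ belongs to an optimal pair, then alternative 1 of Theorem 4.1 holds.*

We assume this hypothesis throughout the subsection. Fix a constant configuration $a$. Its operator $H_0$ has diagonal entries $m$ and entries $-w_j<0$ in direction $j$, with $m\ge2\sum_jw_j$. We call it *gapped* if this inequality is strict and *gapless* otherwise. Put
$$b(\zeta)=m-2\sum_jw_j\cosh\zeta_j,\qquad \Theta=\{\theta\in\mathbb R^d:b(\theta)=0\},\qquad e_\theta(x)=e^{\theta\cdot x}.$$
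Let $g$ be the Green's function, so that $H_0g=\delta_0$. In the gapless case with $d=2$, we use the negative of the potential kernel. We need two classical facts.

- In the gapped case, every nonnegative solution of $H_0\psi=0$ equals $\int_\Theta e_\theta\,d\mu(\theta)$ for a finite measure $\mu$ (Doob et al., 1960).
- In the gapless case, $\Theta=\{0\}$, and $g(z)$ is $O(|z|^{2-d})$ for $d\ge3$ and $O(\log|z|)$ for $d=2$. A solution of $H_0\psi=0$ with $\psi\ge-C\log(2+|z|)$ is constant, by the Harnack and difference estimates (Lawler & Limic, 2010, Chapters 4 and 6).

Write $z=(t,y)\in\mathbb Z\times\mathbb Z^{d-1}$. For $k\in[-\pi,\pi]^{d-1}$, define $\zeta(k)=(\kappa(k),ik)$ by $\kappa(k)\ge0$ and $b(\zeta(k))=0$. Let $f$ be finitely supported, with $\sum f=0$ in the gapless case, and put $\hat f(\zeta)=\sum_xf(x)e^{\zeta\cdot x}$. A Fourier transform in $y$ gives, for large $t$,
$$(g*f)(t,y)=\int e^{-ik\cdot y}\,\frac{e^{-t\kappa(k)}\hat f(\zeta(k))}{2w_1\sinh\kappa(k)}\,\frac{dk}{(2\pi)^{d-1}}.\tag{6}$$
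In the gapless case, $\kappa(k)\asymp|k|$. Applying (6) along the largest coordinate of $z$ shows, for $p\ge1$,
$$\hat f(\zeta)=O(|\zeta|^p)\text{ on }\{b=0\}\text{ near }0\quad\Longrightarrow\quad(g*f)(z)=O(|z|^{-(p+d-2)}).\tag{7}$$

In the gapped case, let $\sigma(z)=\max_{\theta\in\Theta}\theta\cdot z$. Then
$$g(z)e^{\sigma(z)}\to0\quad\text{as }|z|\to\infty.\tag{8}$$
Indeed, $m\,g(z)e^{\theta\cdot z}=\sum_{t\ge|z|}\Pr(X_t=z)$ for the walk with step probabilities $w_je^{\pm\theta_j}/m$. Its drift $v$ is bounded away from zero on $\Theta$. By Hoeffding's inequality, the terms with $|z-tv|>t^{2/3}$ sum to $o(1)$. There are $O(|z|^{2/3})$ other terms, each $O(|z|^{-d/2})$ by the local limit theorem. Since $d\ge2$, this proves (8).

A *defect* is a configuration $\omega$ that equals $a$ outside a finite set. The matrix $V=H_\omega-H_0$ is then supported on $D\times D$ for a finite set $D$. For a solution of $H_\omega\psi=0$, put
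$$q=H_0\psi=-V\psi,\qquad\phi=g*q.$$

When $\omega$ is a defect, (5) extends to $\varphi=g*f$ with $f$ finitely supported, provided $\sum f=0$ in the gapless planar case. The reason is that a linear cutoff between radii $\rho$ and $2\rho$ changes $\mathcal E$ by $O(\rho^{d-2}\max_{|z|\ge\rho}\varphi(z)^2)$, which tends to zero.

**Lemma 4.4.** *(No bound states) No defect has a positive solution $v$ of $H_\omega v=0$ that tends to zero at infinity.*

*Proof.* Let $v'$ be the translate of $v$ by $z$, and let $H''$ be the operator with both copies of the defect. For large $z$, we have $v>v'$ on $D$ and $v'>v$ on $D+z$. Put $w=\max(v,v')$.

Where $v\ge v'$, the row of $H''$ is that of $H_\omega$. Its off-diagonal entries are nonpositive, so $H''w\le0$ there. The same holds where $v'\ge v$. The inequality is strict at a node with $v\ge v'$ that has a neighbor with $v<v'$.

For $s>0$, the function $w_s=(w-s)_+$ has finite support, on which $H''w_s\le H''w-sH''1$. Since $H''1\ge0$ outside the two defects,
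$$\langle w_s,H''w_s\rangle\le\langle w_s,H''w\rangle+O(s)<0$$
for small $s$. This contradicts $H''\succeq0$. □

In the gapped case, it follows that $H_\omega$ is invertible on $\ell^2$ for every defect. Otherwise this finite-rank perturbation of $H_0$ would have a null vector, and the absolute value of that vector would be a positive null vector.

**Lemma 4.5.** *(A common background signal) There is one $\theta\in\Theta$ such that every defect has an optimal solution $\psi=e_\theta+\phi$ with $\phi=g*q\to0$ at infinity. Moreover, $\langle e_\theta,q\rangle=0$.*

*Proof.* Removing a defect, that is, taking $\omega'=a$ in (5), gives
$$\mathcal E=\langle\varphi,H_0\varphi\rangle+2\langle\varphi,q\rangle+\langle\psi,q\rangle.\tag{9}$$

**Gapless case.** Take an optimal $\psi$. The function $\psi-\phi$ solves the equation for $H_0$ and is bounded below by $-C\log(2+|z|)$, so it is constant. If $d=2$, recurrence provides finitely supported functions that equal any given constant on $D$ and have arbitrarily small $\langle\varphi,H_0\varphi\rangle$. Then (9) forces $\sum q=0$. Thus $\phi\to0$ in every dimension. The constant is positive by Lemma 4.4, and we scale it to one.

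**Gapped case.** Put $\psi_\omega^\theta=e_\theta-H_\omega^{-1}Ve_\theta$. The set of $\theta\in\Theta$ for which $(\omega,\psi^\theta_\omega)$ is optimal is closed. By compactness, it suffices to find a common $\theta$ for finitely many defects $\omega_0,\dots,\omega_{s-1}$.

For $k\in\{1,\dots,K\}^d$, place a copy of $\omega_{k_1\bmod s}$ at $Mk$. Let $\psi$ be optimal for the resulting defect, and put $\psi^0=\psi-g*q$. Then $H_0\psi^0=0$. The maximum principle gives $\psi^0\ge0$, and Lemma 4.4 gives $\psi^0\ne0$. So $\psi^0$ is a mixture of exponentials. In particular, $\Phi=\log\psi^0$ extends to a smooth convex function on $\mathbb R^d$ with $\Phi(x)-\Phi(y)\le\sigma(x-y)$.

Let $\rho=4sM$. The second differences of $\Phi$ with step $\rho$ in the coordinate directions are nonnegative. Along each line of points $Mk$, they telescope to at most $Cs\rho$. At some point $x=Mk$, all $d$ second differences are therefore $O(s\rho/K)$.

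By convexity, $\Phi$ differs from its tangent at $x$ by $O(s\rho/K)$ on the $\ell^1$-ball of radius $\rho$ around $x$. Hence $\nabla\Phi$ varies by $O(s/K)$ on the ball of radius $\rho/2$. This ball contains a copy of each of the $s$ defects, together with the $\ell^1$-ball of radius $M$ around it. Let $K,M\to\infty$ along a subsequence. Centered at any of these $s$ copies and normalized there, $\psi^0$ converges to the same exponential $e_\theta$, and $\theta\in\Theta$.

It remains to see that the copies decouple. Denote their positions by $x_i$ and their perturbations by $V_i$. Restrict the equation
$$\psi+\sum_jg*(V_j\psi)=\psi^0$$
to the sets $D+x_i$, and use $\psi/\psi^0(x_i)$ as the unknown on the $i$-th set. The right side is bounded. The diagonal blocks are invertible because the single-defect operators are. By (8), the off-diagonal blocks tend to zero as $M\to\infty$, uniformly in $\psi^0$.

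If $M$ grows sufficiently fast relative to $K$, the normalized translates of $\psi$ therefore converge pointwise to $\psi^\theta_{\omega_0},\dots,\psi^\theta_{\omega_{s-1}}$. These limits are optimal.

**Orthogonality.** In both cases, (9) with $\varphi=-\phi$ gives $\langle e_\theta,q\rangle\ge0$. The empty defect shows that $(a,e_\theta)$ is optimal. Inserting $\omega$ into this pair with $\varphi=\phi$ gives $\mathcal E=-\langle e_\theta,q\rangle\ge0$. □

Every defect can thus be inserted at zero cost. We next show that two distant copies would interact unless each has a strictly local effect.

**Lemma 4.6.** *(Finite support) For every defect, the function $\phi$ in Lemma 4.5 has finite support.*

*Proof.* **An algebraic criterion.** It suffices to show that $\hat q(\zeta(k))$ vanishes on an open set of $k$. Division with remainder gives
$$\hat q=b\hat\chi+R_0+R_1e^{\zeta_1},$$
where $\chi$ has finite support and $R_0,R_1$ are Laurent polynomials in $e^{\zeta_2},\dots,e^{\zeta_d}$. If $R_1\ne0$, the vanishing makes $e^{\kappa(k)}$ a rational function of the $e^{ik_j}$. Then
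$$4w_1^2\sinh^2\kappa=(b'-2w_1)(b'+2w_1),\qquad b'=m-2\sum_{j\ge2}w_j\cos k_j,$$
is the square of a rational function.

Fix generic real $k_3,\dots,k_d$. Since $m+2w_1-2\sum_{j\ge3}w_j\cos k_j>2w_2$, the second factor has a simple zero in the variable $e^{ik_2}$. The first factor does not vanish there, which is a contradiction. So $R_1=R_0=0$, which gives $q=H_0\chi$ and $\phi=\chi$. By reflection, the criterion also holds for $\hat q(-\zeta(k))$.

**Two copies.** Let primes denote translation by a large $z$, and put $F(z)=\langle q',\phi\rangle=\langle q,\phi'\rangle$. Then $F=g*f$ with $\hat f(\zeta)=\hat q(\zeta)\hat q(-\zeta)$. By (7) or (8), $F$ is summable on each slice, and (6) gives
$$\sum_yF(t,y)e^{ik\cdot y}=\frac{e^{-t\kappa(k)}\,\hat q(\zeta(k))\,\hat q(-\zeta(k))}{2w_1\sinh\kappa(k)}.\tag{10}$$

Insert both copies into $(a,e_\theta)$, with the test function $\Psi=e_\theta+\alpha\phi+\beta\phi'$. Put $\xi=\Psi-\alpha\psi$ and $\xi'=\Psi-\beta\psi'$. The first term of (5) is $(\alpha^2+\beta^2)\langle\phi,q\rangle+2\alpha\beta F$. Since $\langle e_\theta,q\rangle=0$,
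$$\langle\Psi,V\Psi\rangle=-\alpha^2\langle\phi,q\rangle-2\alpha\beta F+\langle\xi,V\xi\rangle,$$
and similarly for $V'$. Therefore
$$\mathcal E=-2\alpha\beta F(z)+\langle\xi,V\xi\rangle+\langle\xi',V'\xi'\rangle.\tag{11}$$

**Gapped case.** Choose $\alpha=1$ and $\beta=e^{\theta\cdot z}$, so that $\xi=\beta\phi'$ and $\xi'=\phi$. Let $H''$ be the operator with both copies. Its inverse is bounded uniformly for large $z$, by (4) with a fixed large $\ell$, since each cube meets at most one copy.

By Lemma 4.5 for the double defect, the minimum of $\mathcal E$ over $\varphi\in\ell^2$ is zero. Completing the square gives $\mathcal E=\langle H''\Psi,(H'')^{-1}H''\Psi\rangle$, where $H''\Psi=V\xi+V'\xi'$ has finite support. From (8) and (11) we obtain
$$|F(z)|\le Ce^{|\theta\cdot z|-2\sigma(z)}.$$

As $\theta\ne0$, we may label the coordinates so that $\theta_2\ne0$. Strict concavity of $b$ places both points $(\zeta(0)\pm\theta)/2$ in the interior of the convex body $\{b\ge0\}$. Hence $t\kappa(0)+|\theta\cdot z|\le2\sigma(z)-2\delta|z|$ for some $\delta>0$, and
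$$\sum_y|F(t,y)|\le Ce^{-(\kappa(0)+\delta)t}.$$
By (10), the product $\hat q(\zeta(k))\hat q(-\zeta(k))$ vanishes near $k=0$. One factor vanishes on an open set, and the criterion applies.

**Gapless case.** Suppose that $\phi$ has infinite support. Let $p\ge1$ be the largest order to which $\hat q-b\hat\chi$ vanishes at zero, over real finitely supported $\chi$. This order is finite. Indeed, $\zeta(k)$ is analytic along each ray from the origin, including its endpoint, so unbounded orders would make $\hat q(\zeta(k))$ vanish near zero.

Let $Q$ be the leading homogeneous part for a maximizing $\chi$. It is not divisible by $\sum_jw_j\zeta_j^2$, since otherwise another choice of $\chi$ would raise the order. Modulo this quadratic form, $Q=Q_0+\zeta_1Q_1$, where $Q_0,Q_1$ are real homogeneous polynomials in $\zeta_2,\dots,\zeta_d$, not both zero.

For $\nu\neq0$, let $\kappa_0=(\sum_{j\ge2}w_j\nu_j^2/w_1)^{1/2}$. Then
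$$Q(\kappa_0,i\nu)=i^pQ_0(\nu)+i^{p-1}\kappa_0Q_1(\nu)$$
is nonzero for some real $\nu$. Taking $k=\nu/t$ in (10), and then letting $k\to0$ in (10), gives
$$\sum_y|F(t,y)|\ge ct^{-(2p-1)},\qquad\sum_yF(t,y)=0.\tag{12}$$

Now choose $\alpha=1+\beta\phi'(0)$ and $\beta=1+\alpha\phi(z)$. Both tend to one, and $\xi=\beta(\phi'-\phi'(0))$ and $\xi'=\alpha(\phi-\phi(z))$. By (7) applied to differences of $q$, these functions are $O(|z|^{-(p+d-1)})$ on $D$ and $D+z$, respectively. Since $\mathcal E\ge0$, (11) yields $F(z)\le C|z|^{-2(p+d-1)}$. Each slice sums to zero, so
$$\sum_y|F(t,y)|=2\sum_yF(t,y)_+\le Ct^{-(2p+d-1)}.$$
This contradicts (12). □

*Proof of Proposition 4.3.* Every defect now has a positive solution $\psi_\omega$ that equals $e_\theta$ outside a finite set.

Let $\chi\ne0$ have finite support, and take a point of the support that is extreme in a coordinate direction. At its next neighbor in that direction, $H_\omega\chi$ is nonzero. This has two consequences. First, $\psi_\omega$ is unique. Second, if two defects differ only at $x$, the difference of their solutions is annihilated by $H_\omega$ outside $x+B_r$, so it is supported in $x+B_r$.

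Changing one feature at a time and using translation equivariance, we get $\psi_\omega(x)=e^{\theta\cdot x}h(x)$. Here $h(x)$ is a fixed function of the features in $x+B_r$. It is bounded above and below, by the Harnack inequality for defects supported in $B_r$. The equation at a node involves only finitely many features, so $H_\omega(e_\theta h)=0$ holds for every configuration.

Suppose $\theta_j\ne0$. In (3), keep only the edges in direction $j$. The triangle inequality gives
$$\langle\psi_\omega f,H_\omega\psi_\omega f\rangle\ge c(1-e^{-\theta_j})^2\|e_\theta f\|^2\ge c'\|\psi_\omega f\|^2$$
uniformly in $\omega$. This contradicts the definition of $\lambda_*$. Thus $\theta=0$ and $A_\omega h=\lambda_*h$. □

### 4.2 Localization

Suppose now that alternative 1 fails. By Proposition 4.3, some configuration $\omega^0$ belongs to no optimal pair.

Tile $\mathbb Z^d$ by translates of $B_R$, called blocks. A block is an *obstacle* if each of its features is within $1/R$ of the corresponding feature of $\omega^0$ on $B_R$. Blocks are obstacles independently and with positive probability.

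**Lemma 4.7.** *(Obstacles can be improved) There are $R$ and $c$ with the following property. Let $\Lambda$ be a cube with $\lambda(\Lambda)\ge\lambda_*-1/R$ and unit Perron vector $v$. Let $O$ be the set of centers of the obstacles contained in $\Lambda$. Then:*

1. *$\lambda_*-\lambda(\Lambda)\ge c\sum_{x\in O}v(x)^2$.*
2. *For $x\in O$, resampling the features in $x+B_{R/2}$ raises $\lambda(\Lambda)$ by at least $cv(x)^2$ with probability at least $c$.*

*Proof.* Write $\lambda=\lambda(\Lambda)$. We claim that the following holds for some large $R$. At each obstacle $x$, we can change the features in $x+B_{R/2}$ and add to $v$ a function $\varphi$ supported there, with $\|\varphi\|\le Rv(x)$, so that $\langle v,(A_\omega-\lambda)v\rangle$ increases by at least $2v(x)^2/R$.

This increase equals $-\mathcal E$ from (5), with $\lambda$ in place of $\lambda_*$. Suppose there are counterexamples with $R\to\infty$. Center them at $x$ and divide by $v(x)$. By the Harnack inequality, a subsequence converges to a pair $(\omega^0,\psi)$ with $\psi>0$ and $H_{\omega^0}\psi=0$. This pair is not optimal. A change with $\mathcal E<0$ then works for all large $R$ in the subsequence, which is a contradiction.

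For large $R$, changes in different blocks do not interact, and the changed vector has norm at most $1+R$. Making all changes proves the first statement, since the new Rayleigh quotient is at most $\lambda_*$.

By uniform continuity and the Harnack inequality, half of each gain survives when the new features in $x+B_{R/2}$ are perturbed by a small fixed amount. All balls of a fixed radius in $\mathcal X$ have probability bounded below. This proves the second statement. □

*Proof of Theorem 4.1.* In alternative 1, all entries of $u$ are comparable, so alternative 2 fails. Identity (3) and cutoffs of $h$ show that the eigenvalue of $h$ is $\lambda_*$. By (3) and the min-max principle, the eigenvalues of $H_\omega$ on the torus are within constant factors of those of the grid Laplacian. This gives the fraction $\Theta(\varepsilon^{d/2})$.

Assume from now on that alternative 1 fails.

**The spectral edge.** By the Harnack inequality, there is $\delta>0$ such that the Perron vector of a cube of side $L$ satisfies $v(y)^2\le L^{1/4}v(x)^2$ for any two of its nodes with $|x-y|\le\delta\log L$. Call the cube *covered* if each of its nodes is within this distance of $O$. Since $d\ge2$, a large cube fails to be covered with probability at most
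$$L^de^{-c\log^dL}\le\tau(L):=e^{-c_1\log^dL}.$$
In a covered cube, $1\le C(\log L)^dL^{1/4}\sum_{x\in O}v(x)^2$. Lemma 4.7 therefore gives, for large $L$,
$$\Pr\big(\lambda(\Lambda_L)>\lambda_*-L^{-1/2}\big)\le\tau(L),\tag{13}$$
where $\Lambda_L$ is a cube of side $L$.

Take $\ell=\lfloor1/\varepsilon\rfloor$. By (4) and the min-max principle, the number of eigenvalues above $\lambda_*-\varepsilon$ is at most the number of nodes with $W_\ell>\lambda_*-\ell^{-1/2}$. Its expectation is at most $n\ell^d\tau(\ell)$, as claimed.

**A threshold.** Fix a large $\ell_0$ and define scales by $\ell_{j+1}=\ell_j^{2d}$. Let $L_*$ be the first scale with $\tau(L_*)\le1/n$. Then $\log L_*=\Theta((\log n)^{1/d})$. Put $\eta=L_*^{d+1}/n$, and choose a quantile $E$ with
$$\Pr(\lambda(\Lambda_{L_*})>E)\le\eta\le\Pr(\lambda(\Lambda_{L_*})\ge E).\tag{14}$$
By monotonicity, the left inequality also holds for smaller cubes. Every value below $\lambda_*$ is exceeded on some fixed cube with positive probability. Since $\eta\to0$, we have $E\to\lambda_*$.

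Call a cube of side $L$ *resonant* if its largest eigenvalue exceeds $E-1/L$, and let $p_L$ be the probability of this event. Set $K=2d^2+1$. For large $n$, (13) gives $p_{\ell_0}\le\ell_0^{-K}$, and every resonant cube of side at least $\ell_0$ satisfies the hypothesis of Lemma 4.7.

**Induction over scales.** Suppose $p_\ell\le\ell^{-K}$ and $L=\ell^{2d}\le L_*$. We show that
$$p_L\le2\tau(L)+CL^d\eta.\tag{15}$$

Put $J=\lceil L^{1/8}\rceil$. Cubes at distance more than $2r$ have independent eigenvalues. The probability that $J$ such separated resonant cubes of side $\ell$ meet $\Lambda_L$ is at most
$$\big((2L)^dp_\ell\big)^J\le2^{-J}\le\tau(L).$$

Let $\mathcal A$ be the event that this does not happen and that $\Lambda_L$ is both covered and resonant. On $\mathcal A$, the resonant cubes of side $\ell$ that meet $\Lambda_L$ contain at most $J(4\ell)^d\le CL^{5/8}$ nodes. All other nodes of $\Lambda_L$ satisfy
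$$W_\ell\le E-1/\ell\le\lambda(\Lambda_L)-1/(2\ell).$$
By (4), they carry at most $C/\ell\le1/2$ of the squared mass of $v$. Some node thus has $v^2\ge cL^{-5/8}$, and some obstacle has $v(x)^2\ge cL^{-7/8}$.

Choose a block of $\Lambda_L$ uniformly at random and resample its inner cube. This preserves the distribution of the features. On $\mathcal A$, Lemma 4.7 shows that, with probability at least $cL^{-d}$, the eigenvalue rises by $cL^{-7/8}>1/L$ and so exceeds $E$. By (14), $\Pr(\mathcal A)\le CL^d\eta$, which proves (15).

As $L_*=n^{o(1)}$, (15) implies $p_L\le L^{-K}$ for large $n$. The induction therefore reaches $L_*$ and gives $p_{L_*}\le CL_*^{2d+1}/n$.

**The torus.** Let $S$ be the union of the resonant cubes of side $L_*$. Then $\mathbb E|S|\le CL_*^{3d+1}$, so $|S|\le L_*^{3d+2}$ with probability at least $1-C/L_*$.

The torus contains at least $cn/L_*^d$ independent cubes of side $L_*$. By (14), its largest eigenvalue is at least $E$ with probability at least $1-e^{-cL_*}$. Outside $S$, we have $W_{L_*}\le E-1/L_*$. Applying (4) to $u$ gives $\sum_{x\notin S}u(x)^2\le C/L_*$, which is alternative 2. □

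## 5 EXAMPLES

### 5.1 Unnormalized Heads

A normalized head has the same spectral radius on all inputs. Two inputs with different spectral radii therefore certify localization in Theorem 4.1.

Consider a first-layer MC-GIN head $A(x,y)=f(\omega_x,\omega_y)$ with $f$ positive and symmetric and without self-loops. On a checkerboard with features $a$ and $a'$, its spectral radius is $2d\,f(a,a')$. So it localizes unless $f$ is constant, however small its variation.

The same holds for the weights $f(\omega_x,\omega_y)/\sqrt{(s_x+\gamma)(s_y+\gamma)}$, where $s_x$ is the sum of $f$ over the edges at $x$. This head is normalized for $\gamma=0$. For nonconstant $f$, it localizes for every fixed $\gamma>0$.

### 5.2 Sharpness of the Edge Rate

Take uniform features in $\mathbb Z/3\mathbb Z$. Put $\rho_{xy}=2$ if $\omega_x=\omega_y+1$, and $\rho_{xy}=1$ otherwise. Define $A=8dI-H$ by
$$\langle v,Hv\rangle=\sum_{\{x,y\}}\big(\rho_{xy}v(x)-\rho_{yx}v(y)\big)^2,$$
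where the sum is over grid edges.

For $\omega_x=\|x\|_1\bmod3$, the vector $2^{-\|x\|_1}$ is a square-summable null vector of $H$. Hence $\lambda_*=8d$, and (3) shows that the head is not normalized. This pattern occurs on a cube of radius $R$ with probability $e^{-O(R^d)}$, and the truncated vector has energy at most $Ce^{-cR}$. Counting separated occurrences shows that the expected fraction of eigenvalues above $\lambda_*-\varepsilon$ is at least $\exp(-C\log^d(1/\varepsilon))$. The rate in Theorem 4.1 is thus sharp up to its constant.

### 5.3 The Role of the Graph

Theorem 4.1 does not hold on every fixed graph. Let $T$ be the grid adjacency matrix, and let $\Xi$ be the diagonal matrix of scalar features close to one. For small $s>0$, put
$$H=(I+sT)\,\Xi\,(2dI-T)\,\Xi\,(I+sT).$$
If $\Xi$ is close enough to $I$, the off-diagonal entries of $H$ are negative exactly at grid distances one to three. For large $\lambda$, the matrix $\lambda I-H$ is therefore a symmetric local head with positive weights on this denser graph.

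Its dominant eigenvector is proportional to $(I+sT)^{-1}\Xi^{-1}1$ and has comparable entries. On an even torus, changing one feature changes every entry of this vector, with alternating signs. So it is not proportional to a local gate.

## 6 CONCLUSION

Multi-channel message passing asks each head to amplify a signal of its own. For positive local weights on graphs of bounded degree, we showed that rescaled softmax heads are the only ones that do so without localizing on some large inputs. For symmetric heads on nearest-neighbor grids of dimension at least two, all other heads localize on typical i.i.d. inputs. Within these classes, distinct graph-wide signals must come from local gates around a softmax, and those signals contain no long-range information.

Our statements are asymptotic and concern the dominant eigenvector of one head. They do not describe the outputs of trained nonlinear networks. Signed weights and non-symmetric heads on grids remain open.

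## REFERENCES

Anonymous. Multi-channel graph convolutions. Manuscript under double-blind review.

M. Biskup and W. König. Eigenvalue order statistics for random Schrödinger operators with doubly-exponential tails. *Communications in Mathematical Physics*, 341, 2016.

J. Bourgain and C. Kenig. On localization in the continuous Anderson-Bernoulli model in higher dimension. *Inventiones Mathematicae*, 161, 2005.

J. L. Doob, J. L. Snell, and R. E. Williamson. Application of boundary theory to sums of independent random variables. In *Contributions to Probability and Statistics*. Stanford University Press, 1960.

J. Fröhlich and T. Spencer. Absence of diffusion in the Anderson tight binding model for large disorder or low energy. *Communications in Mathematical Physics*, 88, 1983.

F. Klopp and S. Nakamura. Lifshitz tails for generalized alloy-type random Schrödinger operators. *Analysis & PDE*, 3, 2010.

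P. Kuchment and B. Vainberg. On the structure of eigenfunctions corresponding to embedded eigenvalues of locally perturbed periodic graph operators. *Communications in Mathematical Physics*, 268, 2006.

G. Lawler and V. Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

J. Lee and K. Nam. Extremal spectral behavior of weighted random $d$-regular graphs. arXiv:2306.03479, 2023.

I. M. Lifshitz. The energy spectrum of disordered systems. *Advances in Physics*, 13, 1964.

T. Martin, X. Zhang, and M. E. J. Newman. Localization and centrality in networks. *Physical Review E*, 90, 2014.

K. Oono and T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. In *ICLR*, 2020.

A. Roth and T. Liebig. Rank collapse causes over-smoothing and over-correlation in graph neural networks. In *Learning on Graphs Conference*, 2023.

A. Roth and T. Liebig. What can we learn from MIMO graph convolutions? arXiv:2505.11346, 2025.

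A. Roth, F. Bause, N. M. Kriege, and T. Liebig. Preventing representational rank collapse in MPNNs by splitting the computational graph. arXiv:2409.11504, 2024.

X. Wu, A. Ajorlou, Z. Wu, and A. Jadbabaie. Demystifying oversmoothing in attention-based graph neural networks. In *NeurIPS*, 2023.
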